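\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\CC}{\mathcal C}
\newcommand{\ep}{\varepsilon}

\title{The Operator Norm of Martingales with Conditionally Independent Bounded Entries, and Change-Points in Networks with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n\times n$ symmetric matrix martingales whose increments have conditionally independent entries, bounded by numbers that may depend on the past in any way. Suppose that the squares of these bounds sum to at most $\sigma_*^2$ in each entry and at most $\sigma^2$ in each row. For all $\sigma_*\le\sigma\le\sigma_*\sqrt n$, we prove that the largest possible expected operator norm is, up to absolute constants,
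\[
\sigma+\sigma_*\sqrt{\log n\,\log(e\sigma/\sigma_*)}.
\]
Thus the Bandeira--van Handel inequality fails under conditional independence, and its worst-case loss has order exactly $\sqrt{\log\log n}$. It follows that all adaptively generated random graphs with conditional expected degrees at most $d$ concentrate at the rate $\sqrt d$ once $d\gtrsim\log n\log\log n$, and that this threshold cannot be lowered. We also extend the detection guarantee of random interval distillation to sparse networks with stable linear feedback, or known nonlinear feedback, between edges. With a suitable threshold, bounded memory and slightly superlogarithmic degrees, the required signal strength is minimax optimal up to a constant.
\end{abstract}

\section{Introduction}

In many dynamic networks, edges respond to other edges. Two people who share friends today are more likely to meet tomorrow. A common way to model such feedback is to let the edges at each time be independent \emph{given the past}, with probabilities that depend on the whole history \cite{GHP,CFK}. Much of the theory of network change-points excludes these models. The networks in \cite{WYR,EK} are independent over time, with independent edges. Fan and Wu \cite{FW} allow each edge to follow a heterogeneous Markov chain, but different edges remain independent. They explain that the obstacle is the operator norm of a matrix with dependent entries, and they leave the extension to conditional independence open.

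Their method, random interval distillation (RID), rests on the work of Bandeira and van Handel \cite{BvH}. If a symmetric matrix $S$ has independent centered entries bounded by $\sigma_*$, whose variances sum to at most $\sigma^2$ in each row, then
\begin{equation}\label{bvh}
\E\|S\|\le C\big(\sigma+\sigma_*\sqrt{\log n}\big);
\end{equation}
see also \cite{Seg,LvHY}. In particular, a graph with independent edges and expected degrees at most $d$ deviates from its mean by $O(\sqrt d)$ when $d\gtrsim\log n$ \cite{FO,LR}. Under conditional independence the noise is a martingale, and the process itself decides which entries receive variance, after seeing the earlier noise. The question is what becomes of \eqref{bvh}.

Existing tools fall into three groups. First, the matrix Freedman inequality \cite{Oli,Tro11} allows any feedback, but it gives $\sigma\sqrt{\log n}+\sigma_*\log n$. Second, free probability and universality remove the logarithm from the leading term for independent summands \cite{BBvH,BrvH} and for $\psi$-mixing Markov chains \cite{VWS}. Our processes need be neither Markov nor mixing. Third, Tropp \cite[Theorem 5.2]{Tro26} recently compared a matrix martingale with a Gaussian matrix whose variance function is fixed in advance. When the process may place variance on any pair, a fixed dominating profile has to be dense, and the Gaussian matrix then has norm of order $\sigma_*\sqrt n$.

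In this paper we determine the correct form of \eqref{bvh} under conditional independence. Our contributions are as follows.
\begin{enumerate}
\item \textbf{The exact order of the norm.} For increments with conditionally independent, predictably bounded entries, the extremal order is $\sigma+\sigma_*\sqrt{\log n\log(e\sigma/\sigma_*)}$ throughout the range $\sigma_*\le\sigma\le\sigma_*\sqrt n$. Here $\sigma$ and $\sigma_*$ are computed from the bounds. If $\sigma$ is computed from the conditional variances, the norm is $O(\sigma+\sigma_*\sqrt{\log n\log\log n})$.
\item \textbf{The sparsity threshold under feedback.} When each pair of nodes is offered at most once, with an adaptively chosen probability, the degree threshold for concentration at the rate $\sqrt d$ moves from $\log n$ to $\log n\log\log n$.
\item \textbf{Change-point detection with dependent edges.} We consider $T$ networks whose noise, after an observed offset is subtracted, is a stable linear filter of conditionally independent innovations. If $d\gtrsim\log(nT)\log\log(nT)$ and the threshold is suitably chosen, RID isolates all change-points under the minimax signal condition for independent networks, up to a factor given by the memory of the filter.
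\end{enumerate}

The proof of the upper bound is combinatorial and information-theoretic, and it borrows several ideas. Splitting test vectors into levels goes back to \cite{FKS}, and dyadic rounding with connected supports is used in \cite{BL}. We use polymer weights as in cluster expansions \cite{KP}, small fingerprints as in the container method \cite{KW}, and an entropy bound on selection bias as in \cite{RZ}. The new difficulty is that a union bound over connected sets is unavailable, because the process can join sets that it already knows to be exceptional.

Section~\ref{sec:pre} introduces the models. Section~\ref{sec:norm} states the norm bounds, Section~\ref{sec:cp} applies them to RID, and Section~\ref{sec:con} concludes. Proofs and additional lemmas are in the appendix.

\subsection{Notations}
We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector, and $\circ$ for the entrywise product. The Shannon entropy of a discrete random variable $W$ is $H(W)$. Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and $a\gtrsim b$ means $a\ge cb$. A process is predictable if its value at time $t$ is $\F_{t-1}$-measurable. Throughout, $n\ge3$.

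\section{Preliminary}\label{sec:pre}

\subsection{Martingales with conditionally independent entries}

\begin{definition}[Entrywise martingale]\label{def:mart}
Let $X(1),\dots,X(T)$ be symmetric $n\times n$ matrices adapted to a filtration $(\F_t)$, and let $S(t)=\sum_{r\le t}X(r)$. We call $S$ an entrywise martingale with entry scale $\sigma_*$ if
\begin{enumerate}
\item given $\F_{t-1}$, the variables $X_{ij}(t)$, $i\le j$, are independent and centered;
\item there are predictable $b_{ij}(t)=b_{ji}(t)$ such that, almost surely, $|X_{ij}(t)|\le b_{ij}(t)$ and $\sum_tb_{ij}(t)^2\le\sigma_*^2$ for all $i,j$.
\end{enumerate}
\end{definition}

We measure the rows by one of two almost sure conditions, of which the second is weaker:
\begin{align}
\max_i\sum_{t,j}b_{ij}(t)^2&\le\sigma^2,\label{rowb}\\
\max_i\sum_{t,j}\E\big(X_{ij}(t)^2\mid\F_{t-1}\big)&\le\sigma^2.\label{rowv}
\end{align}
The setting of \eqref{bvh} is the case $T=1$ of \eqref{rowv}.

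\begin{example}[Adaptively generated graphs]\label{ex:graph}
In each of finitely many rounds, some pairs that have not been offered before are offered with probabilities $P_{ij}$. The pairs and their probabilities may depend on all earlier outcomes. Given the past, the offered pairs become edges independently. Set $P_{ij}=0$ for pairs that are never offered, and let $A$ be the final adjacency matrix. Then $A-P$ is the final value of an entrywise martingale with $\sigma_*=1$. If the row sums of $P$ are at most $d$, then \eqref{rowv} holds with $\sigma^2=d$.
\end{example}

\subsection{Change-point detection setups}

Let $A(1),\dots,A(T)$ be adapted symmetric adjacency matrices. Given $\F_{t-1}$, let the entries $A_{ij}(t)$, $i\le j$, be independent Bernoulli variables with means $P_{ij}(t)$. Write $\xi(t)=A(t)-P(t)$ for the innovations, and for a number $d$ define the event
\[
\mathcal D=\Big\{\max_{i,t}\sum_jP_{ij}(t)\le d\Big\}.
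\]
The statistician works with $Y(t)=A(t)-O(t)$, where the offset $O(t)$ is observed and may be zero.

\begin{assumption}\label{ass}
There are deterministic symmetric matrices $\Theta(t)$ and $\Phi_k(t)$, and deterministic linear maps $\mathcal L_k$ with $\|\mathcal L_k(B)\|\le\|B\|$ for all $B$, such that
\[
Y(t)=\Theta(t)+\sum_{k=0}^{t-1}\mathcal L_k\big(\Phi_k(t)\circ\xi(t-k)\big).
\]
The entries of $\Phi_k(t)$ are at most $\phi_k$ in absolute value, and $\sum_k\phi_k\le\Psi$.
\end{assumption}

The objects $\Theta(t)$, $\Phi_k(t)$ and $\mathcal L_k$ are unknown. We call $\Psi$ the memory.

\begin{example}[Markov chain Bernoulli networks]\label{ex:markov}
In the model of \cite{FW}, take $O(t)=0$ and $\Theta(t)=\E A(t)$. For $t\ge2$,
\[
A(t)-\Theta(t)=\lambda(t)\circ\big(A(t-1)-\Theta(t-1)\big)+\xi(t),
\]
where $|\lambda_{ij}(t)|$ is at most their dependence coefficient $\Xi<1$. Hence $\Psi=1/(1-\Xi)$.
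\end{example}

\begin{example}[Unknown linear spillover]\label{ex:spill}
Let $O(t)=0$, $P(1)=\Theta(1)$, and $P(t)=\Theta(t)+\mathcal L(A(t-1)-\Theta(t-1))$ for $t\ge2$, provided these are probabilities. If $\mathcal L$ is linear and $\|\mathcal L(B)\|\le\Xi\|B\|$ with $\Xi<1$, then $\Psi=1/(1-\Xi)$. For instance, $\mathcal L(B)=\alpha B+\alpha'QBQ^\top$ with $Q$ doubly stochastic and $|\alpha|+|\alpha'|<1$ lets an edge persist and also influence nearby pairs.
\end{example}

\begin{example}[Known nonlinear feedback]\label{ex:triad}
Let $P(t)=\Theta(t)+O(t)$, where $O(t)$ is any known function of the past. Triadic closure corresponds to $O_{ij}(t)=f((A(t-1)^2)_{ij})$ with $f$ known. Here $\Psi=1$, and no stationarity or mixing is needed.
\end{example}

The change-points $\eta_1<\dots<\eta_K$ are the times $t$ with $\Theta(t+1)\ne\Theta(t)$. With $\eta_0=0$ and $\eta_{K+1}=T$, put
\[
\Delta=\min_{0\le k\le K}(\eta_{k+1}-\eta_k),\qquad
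\kappa=\min_{1\le k\le K}\|\Theta(\eta_k+1)-\Theta(\eta_k)\|,
\]
where $\kappa=\infty$ if $K=0$.

\section{The operator norm under conditional independence}\label{sec:norm}

\begin{theorem}[Upper bound]\label{th:up}
Let $S$ be an entrywise martingale with entry scale $\sigma_*$. For $u\ge0$, put $p_u=\log n+u$ and define $\mathfrak B(u)$ in either of the following ways.
\begin{enumerate}
\item[(a)] If \eqref{rowb} holds and $\sigma\ge\sigma_*$, let $\mathfrak B(u)=\sigma+\sigma_*\sqrt{p_u\log(e\sigma/\sigma_*)}$.
\item[(b)] If \eqref{rowv} holds, let $\mathfrak B(u)=\sigma+\sigma_*\sqrt{p_u\log(ep_u)}$.
\end{enumerate}
Then
\[
\E\|S(T)\|\le C\mathfrak B(0)\qquad\text{and}\qquad
\PP\Big(\max_{t\le T}\|S(t)\|>C\mathfrak B(u)\Big)\le e^{-u}.
\]
\end{theorem}

The bounds do not depend on $T$. As in \eqref{bvh}, the term $\sigma$ carries no dimensional factor. The second term is larger than in \eqref{bvh}, and the next theorem shows that it has to be.

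\begin{theorem}[Matching lower bound]\label{th:low}
Whenever $0<\sigma_*\le\sigma\le\sigma_*\sqrt n$, there are a horizon $T$ and an entrywise martingale with entry scale $\sigma_*$, satisfying \eqref{rowb}, such that
\[
\E\|S(T)\|\ge c\Big(\sigma+\sigma_*\sqrt{\log n\,\log(e\sigma/\sigma_*)}\Big).
\]
\end{theorem}

\begin{remark}[Comparison with \cite{BvH}]
By Theorem~\ref{th:up}(b), conditional independence costs at most a factor of order $\sqrt{\log\log n}$ in \eqref{bvh}. Theorem~\ref{th:low} with $\sigma^2=\sigma_*^2\log n$ shows that this factor is attained. In the independent case, the term $\sigma_*\sqrt{\log n}$ comes from the best of many disjoint blocks \cite{Seg}. An adaptive process can run a tournament: it keeps the best blocks, joins them in pairs and selects again. It can afford $L\asymp\log(e\sigma/\sigma_*)$ rounds, each of which gains about $\sigma_*\sqrt{(\log n)/L}$.
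\end{remark}

\begin{corollary}[Sparsity threshold]\label{cor}
In Example~\ref{ex:graph}, let $n\ge16$ and let the row sums of $P$ be at most $d$ almost surely. Then, with probability at least $1-1/n$,
\[
\|A-P\|\le C\big(\sqrt d+\sqrt{\log n\log\log n}\big).
\]
Conversely, there are such graphs with row sums of $P$ at most $\log n$ for which $\|A-P\|\ge c\sqrt{\log n\log\log n}$ with probability tending to one.
\end{corollary}

Hence, for $d\ge\log n$, the rate $O(\sqrt d)$ holds uniformly over adaptively generated graphs if and only if $d\gtrsim\log n\log\log n$.

\section{Change-point estimation}\label{sec:cp}

\subsection{Methodology}

We apply the distillation step of \cite{FW} to $Y(t)$. For $s<t<e$, the CUSUM matrix is
\[
\tilde Y_{s,e}^t=\sqrt{\frac{(t-s)(e-t)}{e-s}}\Big(\frac1{t-s}\sum_{r=s+1}^tY(r)-\frac1{e-t}\sum_{r=t+1}^eY(r)\Big).
\]
Independently of the data, draw $M$ intervals $(s,e]$ whose endpoints are independent and uniform on $\{1,\dots,T\}$. Retain those with $\max_t\|\tilde Y_{s,e}^t\|>\tau$. Let $\hat K$ be the largest number of pairwise disjoint retained intervals. Let $r_k$ be the least $r$ such that $(0,r]$ contains $k$ disjoint retained intervals. Let $l_k$ be the greatest $l$ such that $(l,T]$ contains $\hat K-k+1$ of them. The two greedy passes of \cite[Algorithm 1]{FW} compute these numbers.

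\subsection{Theoretical results}

\begin{theorem}[Distillation under feedback]\label{th:rid}
Suppose that Assumption~\ref{ass} holds and $\Delta\ge8$. For a large enough absolute constant $C$, put
\[
\mathfrak I=C\Psi\big(\sqrt d+\sqrt{\log(nT)\log\log(nT)}\big).
\]
If $\mathfrak I\le\tau<\kappa\sqrt\Delta/4-\mathfrak I$, then with probability at least
\[
1-T^{-1}-\PP(\mathcal D^c)-\frac T\Delta\exp\Big(-\frac{M\Delta^2}{128T^2}\Big)
\]
we have $\hat K=K$ and $\eta_k-\Delta/4\le l_k<\eta_k<r_k\le\eta_k+\Delta/4$ for all $k$.
\end{theorem}

\begin{remark}[Minimax detection bound]
If $\Psi$ is bounded and $d\gtrsim\log(nT)\log\log(nT)$, a valid threshold exists once $\kappa\sqrt\Delta$ exceeds a constant multiple of $\sqrt d$. This order is necessary even for independent networks with expected degrees at most $d$. By \cite[Theorem 3]{EK}, no test reliably distinguishes the absence of a change from all single changes with $\kappa\sqrt\Delta\ge c\sqrt d$, if $c$ is small enough.
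\end{remark}

\begin{remark}[Comparison with \cite{FW}]
For $\Xi$ bounded away from one, the condition in \cite{FW} is that $\kappa\sqrt\Delta$ exceed a multiple of $\sqrt n+\sqrt{\log T}$, and it requires independent edges. Theorem~\ref{th:rid} depends on the degree $d$ and covers Examples~\ref{ex:spill} and~\ref{ex:triad}. In those examples the matrix Freedman inequality would give $\sqrt{d\log(nT)}$ in place of $\sqrt d$. We do not claim that the dependence on $\Psi$ is optimal. Choosing $\tau$ requires upper bounds on $\Psi$ and $d$.
\end{remark}

\section{Conclusion}\label{sec:con}

For bounded increments, we have determined up to constants how large the operator norm can be when independence of the entries is replaced by conditional independence. The row term keeps its order, and the entry term grows by $\sqrt{\log(e\sigma/\sigma_*)}$. Our argument does not identify the best constant in front of $\sigma$. It also does not decide whether the iterated logarithm is needed in Theorem~\ref{th:rid}, where the bounds $b_{ij}(t)$ are deterministic.

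\appendix
\section{Proofs}

A \emph{sign martingale} is an $n\times n$ matrix, not necessarily symmetric, of the form
\[
S=\sum_{t=1}^Ns_t\ep_t\,e_{i_t}e_{j_t}^\top .
\]
Here the positions $(i_t,j_t)$ are deterministic, $s_t\ge0$ is predictable, and $\ep_t$ is an $\F_t$-measurable uniform sign independent of $\F_{t-1}$. Let $V_{ij}(t)$ be the sum of $s_r^2$ over the steps $r\le t$ at position $(i,j)$. This process is predictable. We say that $S$ has \emph{parameters} $(\sigma,\sigma_*)$ if, almost surely, the entries of $V(N)$ are at most $\sigma_*^2$ and its row and column sums are at most $\sigma^2$. Write $p=\log n$.

\begin{proposition}\label{prop}
Let $S$ be a sign martingale with parameters $(\sigma,\sigma_*)$. Suppose that, almost surely, each row and column of $V(N)$ has at most $D$ nonzero entries, where $16\le D\le n$. Then
\[
\E\|S\|\le C\big(\sigma+\sigma_*\sqrt{\log n\log D}+\sigma_*\log^3D\big).
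\]
\end{proposition}

\subsection{Proof of Theorem~\ref{th:up}}

By scaling and padding with zeros, assume $\sigma_*=1$ and $n\ge16$.

\textbf{Step 1: sign martingales.} We show that a sign martingale with parameters $(\sigma,1)$, where $\sigma\ge1$, satisfies
\begin{equation}\label{sign}
\E\|S\|\le C\big(\sigma+\sqrt{p\log(e\sigma)}\big).
\end{equation}
The steps with $V_{i_tj_t}(t)\in(v',v]$ form a sign martingale with parameters $(\sigma,\sqrt v)$. It uses at most $\sigma^2/v'$ entries of each row and column. For the range $(0,p^{-6}]$, Proposition~\ref{prop} with $D=n$ gives the bound $C\sigma$.

If $\sigma^2\ge\sqrt p$, apply the proposition to the range $(p^{-6},1]$ with $\log D\le C\log(e\sigma)$. This gives \eqref{sign}, since $\log^3(e\sigma)\le C\sigma$. Otherwise, split this range along the intervals $(2^{-k-1},2^{-k}]$, $0\le k\le6\log_2p$. The $k$th part contributes at most
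\[
C\sigma+C2^{-k/2}\Big\{\sqrt{p(\log(e\sigma)+k)}+(\log(e\sigma)+k)^3\Big\}.
\]
Summing gives \eqref{sign}, because now $\sigma\log p\le C\sqrt p$.

\textbf{Step 2: symmetrization.} It suffices to bound the upper triangular and strictly lower triangular parts of $S(T)$ separately. Reveal the entries of each increment one at a time. By conditional independence, this leaves their conditional laws unchanged. We obtain scalar martingale differences $X_t$, with predictable bounds $b_t$ and conditional variances $v_t$.

Let $X_t'$ be the conditional quantile function of $X_t$ evaluated at a fresh independent uniform variable; see \cite{dlPG}. Each $X'_t$ is centered given the entire original process. By Jensen's inequality, replacing $X_t$ with $X_t-X_t'$ can only increase the expected norm. The differences are conditionally symmetric. Write $X_t-X_t'=s_t\ep_t$, using a fair coin for $\ep_t$ when $s_t=0$. Revealing $s_t$ before $\ep_t$ gives a sign martingale with $s_t\le2b_t$. In case (a), the expectation bound now follows from \eqref{sign}.

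In case (b), note that $s_t^2\le4$ and that, before it is revealed, $s_t^2$ has conditional mean $2v_t$. Hence $e^{s_t^2/4}$ has conditional mean at most $e^{v_t}$. The sum of $s_t^2$ over a given row or column therefore exceeds $\sigma_1^2=4\sigma^2+16p$ with probability at most $n^{-4}$. Set $s_t=0$ from the first time at which some such sum would exceed $\sigma_1^2$. This changes the matrix with probability at most $2n^{-3}$. The unstopped matrix has expected squared Frobenius norm at most $2n\sigma^2$, so this event contributes at most $2\sigma/n$ to its expected norm. Now apply \eqref{sign} to the stopped matrix and use
\[
p\log(e\sigma_1)\le p\log(ep)+\sigma_1^2 .
\]

\textbf{Step 3: tails.} Stop $S$ when its norm first exceeds a level $z$, and suppose that this happens with probability greater than $e^{-u}$. Place $\lceil e^u\rceil$ independent copies of the stopped process along the diagonal. The result satisfies the same hypotheses in dimension $n\lceil e^u\rceil$, and its norm exceeds $z$ with probability at least $1-1/e$. The expectation bound gives $z\le C\mathfrak B(u)$. \qed

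\subsection{Proof of Proposition~\ref{prop}}

Let $\sigma_*=1$, $q=\log D$ and $d=\max(\sigma^2,pq,2q^6)$. We must show that $\E\|S\|\le C\sqrt d$. Steps with $s_t=0$ are omitted from all sums.

Step 1 discretizes the singular vectors $x,y$. Step 2 states a general estimate, which Steps 3 and 4 prove for large and small clusters of rows. Step 5 applies it to pairs with $|x_i|$ much larger than $|y_j|$, and to the early steps of the other pairs. Step 6 treats what remains.

\medskip\textbf{Step 1: levels.} Round each coordinate of the leading singular vectors to one of its two neighbors in $\{0\}\cup\{\pm2^{-l}:0\le l\le\lceil\log_2n\rceil\}$. By bilinearity, this can be done without decreasing the bilinear form. The squared norms are then at most $5$. Dividing by $4$, we obtain random vectors $x,y$ with
\[
\|x\|\le1,\qquad\|y\|\le1,\qquad\|S\|\le16\,x^\top Sy,
\]
whose nonzero coordinates have the form $\pm2^{-l}$, $0\le l\le\lceil\log_2n\rceil+2$. We bound the part of $\E x^\top Sy$ with $|x_i|\ge|y_j|>0$. The part with $|y_j|>|x_i|$ follows by transposition, with the ratio $1$ omitted.

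Pairs with $|x_i|\ge D|y_j|$ contribute at most $\max_{i,j}|S_{ij}|$, since each row has at most $D$ nonzero entries. As $V_{ij}(N)\le1$, we have $\E e^{\theta S_{ij}}\le e^{\theta^2/2}$ for all real $\theta$. So this maximum has mean at most $C\sqrt p$.

For an interval of ratios $I\subset[1,D)$, define
\[
Q_l=\{j:|y_j|=2^{-l}\},\qquad U_l=\{i:2^l|x_i|\in I\},
\]
and the loads
\[
\Lambda_j^l(t)=\sum_{i\in U_l}x_i^2V_{ij}(t),\qquad\Lambda_j=\sum_ix_i^2V_{ij}(N).
\]
We will repeatedly use the following facts, where $a\ge0$:
\begin{equation}\label{facts}
\sum_l4^{-l}|Q_l|\le1,\qquad\sum_j\Lambda_j\le d,\qquad\sum_l4^{-l}\min\{1,(4^la)^2\}\le3a.
\end{equation}

\medskip\textbf{Step 2: a general estimate.} Let $I\subset[R,D)$ with $1\le R\le q^{3/2}$, and put $\beta=q^3/R^2\ge1$. Let $F_l\subset U_l$ be arbitrary random sets of \emph{marked} rows, possibly defined on an extension of the probability space. Call step $t$ \emph{$l$-early} if $i_t\in U_l$ and $\sum_{i\in F_l}V_{ij_t}(t)<2$. Let $\T$ be the set of steps that, for some $l$, are $l$-early and have $j_t\in Q_l$. We claim that
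\begin{equation}\label{claim}
\E\sum_{t\in\T}x_{i_t}^2s_t^2\le\frac{15d}\beta
\quad\Longrightarrow\quad
\E\sum_{t\in\T}x_{i_t}y_{j_t}s_t\ep_t\le C\sqrt d.
\end{equation}

Let $G_t$ be the graph on the rows in which $i\ne i'$ are adjacent if $V_{ij}(t)V_{i'j}(t)>0$ for some $j$. It is increasing and predictable, with degrees at most $D^2$. If $i_t\in U_l$, let $\CC_t^l$ be the component of $i_t$ in the subgraph of $G_t$ induced on $U_l$. This component contains every $i\in U_l$ with $V_{ij_t}(t)>0$. Write $\mu(\CC)=\sum_{i\in\CC}x_i^2$. Since $V_{ij}\le1$,
\begin{equation}\label{mass}
\mu(\CC_t^l)\ge\max\{4^{-l},\Lambda_{j_t}^l(t)\}.
\end{equation}
Also, for fixed $l$ and $j$, the components $\CC_t^l$ with $j_t=j$ are nested.

Put $m_0=pR^2/q^2$, so that $m_0\le pq\le d$. An $l$-early step is \emph{small} if $\mu(\CC_t^l)\le4^{-l}m_0$, and \emph{large} otherwise. For a step in $\T$ we always take the $l$ with $j_t\in Q_l$.

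\medskip\textbf{Step 3: large steps.} A \emph{configuration} $\gamma$ is a set of rows, each carrying a label $(a_i,f_i)$. Here $|a_i|$ is a power of two in $[1,D)$ and $f_i\in\{0,1\}$. Let $|\gamma|$ be the number of rows, and let $m(\gamma)=\sum_{i\in\gamma}a_i^2$ be the mass. For a fixed $\gamma$, say that step $t$ is \emph{counted} if
\begin{itemize}
\item $i_t\in\gamma$ and $\sum_{i\in\gamma}f_iV_{ij_t}(t)<2$, and
\item the $G_t$-component of $i_t$ in $\gamma$ has mass greater than $m_0$.
\end{itemize}
This event is predictable. Let $Z_j(\gamma)$ and $\Gamma_j(\gamma)$ be the sums of $a_{i_t}s_t\ep_t$ and of $a_{i_t}^2s_t^2$ over the counted steps in column $j$.

Put $\theta=\beta/\sqrt d$. For each $j$, apply Lemma~\ref{lem:col} to the partial sums of $\theta Z_j(\gamma)$, and let $\Pi_t(\gamma)$ be the product over $j$ of the resulting supermartingales. Only one factor changes at each step, so $\Pi_t(\gamma)$ is a supermartingale. It equals $1$ if $m(\gamma)\le m_0$.

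At time $t$, the rows of $\gamma$ with $V_{ij}(t)>0$ lie in a single $G_t$-component of $\gamma$. That component alone determines which steps up to time $t$ are counted in column $j$. Hence $\Pi_t(\gamma)$ is the product of $\Pi_t$ over the $G_t$-components of $\gamma$. Lemma~\ref{lem:poly} gives a variable $\zeta\ge0$ with $\E\zeta\le C$ such that, for all $\gamma$ simultaneously,
\[
\log\Pi_N(\gamma)\le9q|\gamma|+8p\,m(\gamma)/m_0+\zeta .
\]

Apply this to the configuration $\gamma_l$ with rows $U_l$ and labels $(2^lx_i,\mathbf 1\{i\in F_l\})$. Its counted steps are exactly the large $l$-early steps. Use the second inequality of Lemma~\ref{lem:col} for $j\in Q_l$ and the first for $j\notin Q_l$. Since $\Gamma_j(\gamma_l)\le4^l\Lambda_j$,
\begin{align*}
\theta\sum_{j\in Q_l}|Z_j(\gamma_l)|\le{}&2\log\Pi_N(\gamma_l)+C(1+\log\beta)|Q_l|\\
&+\frac C\beta\sum_j\min\{1,(4^l\theta^2\Lambda_j)^2\}+\theta^2\sum_{j\in Q_l}\Gamma_j(\gamma_l).
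\end{align*}
The large steps in $\T$ contribute at most $\sum_l4^{-l}\sum_{j\in Q_l}|Z_j(\gamma_l)|$. Each row belongs to at most $Cq$ of the sets $U_l$, and only to those with $2^{-l}\le|x_i|/R$. Therefore
\[
\sum_l4^{-l}|\gamma_l|\le2/R^2,\qquad\sum_l4^{-l}m(\gamma_l)\le Cq .
\]
By \eqref{facts} and the hypothesis of \eqref{claim}, the expected contribution is at most
\[
\frac C\theta\Big(\frac q{R^2}+\frac{pq}{m_0}+1+\log\beta+\frac{\theta^2d}\beta\Big)+\frac{15\theta d}\beta\le C\sqrt d,
\]
because $pq/m_0=\theta^2d/\beta=\beta$.

\medskip\textbf{Step 4: small steps.} Given everything defined so far, draw a \emph{root} $J$ with $\PP(J=i)=x_i^2$. With the remaining probability, $J$ takes a dummy value. We first describe the small components of $J$ using $O(p)$ units of entropy, in a form that can be read predictably.

Order the edges of $G_N$ by their time of appearance, breaking ties by a fixed rule. The \emph{port} of an edge at a row is its rank among the edges at that row, so it is at most $D^2$. Consider a level $l$ with $J\in U_l$ and $x_J^2\le4^{-l}m_0$. As time passes, the component of $J$ in $U_l$ grows. Let $\mathcal B$ be the last of these components with $\mu(\mathcal B)\le4^{-l}m_0$. Then $|\mathcal B|\le m_0/R^2=p/q^2$. Take the minimum spanning tree of $\mathcal B$ for the order of appearance, rooted at $J$, and record:
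\begin{itemize}
\item its shape as an ordered rooted tree, without the names of the rows;
\item the label $(2^lx_i,\mathbf 1\{i\in F_l\})$ of each vertex, and the port of each tree edge at its parent;
\item the tree vertex and port of the first edge from $\mathcal B$ to $U_l\setminus\mathcal B$, if there is one.
\end{itemize}
There are at most $D^{Cp/q^2}$ possible records, and at most $Cq$ levels to record. So the variable $W$ consisting of $J$, $x_J$ and all the records has $H(W)\le Cp$.

At time $t$, start from $J$ and follow those recorded tree ports that exist in $G_t$. By the choice of the spanning tree, this recovers the $G_t$-component of $J$ in $\mathcal B$, with its labels. Until the recorded exit edge appears, this is also the component of $J$ in $U_l$. From then on, the latter has $\mu>4^{-l}m_0$. Thus $\F_{t-1}$ and $W$ determine whether step $t$ is a small $l$-early step with $J\in\CC_t^l$. If it is, they also determine $x_{i_t}$ and $\mu(\CC_t^l)$.

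For small $t\in\T$, set
\[
c_t=\frac{x_{i_t}y_{j_t}s_t}{\mu(\CC_t^l)}\,\mathbf 1\{J\in\CC_t^l\},
\]
and set $c_t=0$ otherwise. Let $h_t=\E(\ep_t\mid\F_{t-1},W)$. Averaging over $J$ shows that the expected contribution of the small steps equals
\begin{equation}\label{split}
\E\sum_tc_t\ep_t=\E\sum_tc_th_t+\E\sum_tc_t(\ep_t-h_t).
\end{equation}

For the first term, note that step $t$ increases $\Lambda_{j_t}^l$ by $x_{i_t}^2s_t^2$, and that $\Lambda_j^l(N)\le D^34^{-l}$. Averaging over $J$ and using \eqref{mass},
\[
\E\sum_tc_t^2\le\E\sum_l4^{-l}|Q_l|\int_0^{D^34^{-l}}\frac{dz}{\max(4^{-l},z)}\le1+3q.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:info}, the first term of \eqref{split} is at most $C\sqrt{pq}\le C\sqrt d$.

For the second term, put $m_{lk}=2^{-k}4^{-l}m_0$ for $k\ge0$. For \emph{every} column $j$, whether or not it is in $Q_l$, define
\[
Z_{jlk}=\sum_t\frac{x_{i_t}s_t}{\mu(\CC_t^l)}(\ep_t-h_t).
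\]
The sum runs over the $l$-early steps with $j_t=j$, $J\in\CC_t^l$ and $m_{lk}/2<\mu(\CC_t^l)\le m_{lk}$. Its coefficients are determined by $\F_{t-1}$ and $W$. The second term of \eqref{split} is at most $\E\sum_{k,l}\sum_{j\in Q_l}2^{-l}|Z_{jlk}|$.

Let $\chi_{jlk}$ indicate that the sum is nonempty. The components involved are nested, so given everything except the root, $\chi_{jlk}=1$ with probability at most $m_{lk}$. By \eqref{mass}, the squared coefficients sum to at most $4\chi_{jlk}\min(\Lambda_j,m_{lk})/m_{lk}^2$. Lemma~\ref{lem:info} gives
\[
m_{lk}^3\,\E Z_{jlk}^4\le C\,\E\min(\Lambda_j,m_{lk})^2.
\]
Let $\lambda_k=2^{-k/4}\sqrt d$. The inequality $|z|\le a+z^4/a^3$, valid for $a>0$, yields
\[
2^{-l}|Z_{jlk}|\le\frac{4^{-l}\lambda_k}{m_{lk}}\chi_{jlk}+\frac{4^lm_{lk}^3}{\lambda_k^3}Z_{jlk}^4 .
\]
Sum the first term on the right over $j\in Q_l$ and the second over all $j$. By \eqref{facts},
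\[
\sum_l4^l\min(\Lambda_j,m_{lk})^2\le3\cdot2^{-k}m_0\Lambda_j .
\]
Hence the second term of \eqref{split} is at most
\[
\sum_{k\ge0}\big(\lambda_k+C\lambda_k^{-3}2^{-k}m_0d\big)\le C\sqrt d .
\]
This completes the proof of \eqref{claim}.

\medskip\textbf{Step 5: two applications of \eqref{claim}.} First take $I=[q^{3/2},D)$, $R=q^{3/2}$ and no marked rows. Then $\beta=1$ and the hypothesis of \eqref{claim} follows from \eqref{facts}. So all pairs with ratio in this range contribute at most $C\sqrt d$ in expectation.

From now on, $I=[1,q^{3/2})$. Let $u_0=\lceil3\log_2q\rceil$, and let $\omega_{il}$ be independent uniform variables on $[0,1]$, independent of $\F_N$. For $0\le u\le u_0$, define the nested \emph{fingerprints}
\[
F_{lu}=\{i\in U_l:\omega_{il}\le\rho_{lu}x_i^2\},\qquad\rho_{lu}=2^u4^l/d,
\]
and put $F_{l,-1}=\varnothing$. For $i\in U_l$ we have $\rho_{lu}x_i^2\le2q^6/d\le1$. Column $j$ is \emph{$(l,u)$-active} at time $t$ if $X=\sum_{i\in F_{lu}}V_{ij}(t)\ge2$.

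Given $\F_N$, the variable $X$ is a sum of independent $[0,1]$-valued variables, with mean $\nu=\rho_{lu}\Lambda_j^l(t)$. Thus, conditionally, $\E e^{-X}\le e^{-\nu/2}$. Also, the sum of the products of distinct summands is nonnegative, is at least $X^2-X$, and has conditional mean at most $\nu^2$. It follows that
\begin{equation}\label{active}
\PP(X<2\mid\F_N)\le e^{2-\nu/2},\qquad\PP(X\ge2\mid\F_N)\le\min(1,\nu^2).
\end{equation}
By the first bound, the expected load that a column receives from $U_l$ at steps when it is not $(l,u)$-active is at most
\[
\int_0^\infty e^{2-\rho_{lu}z/2}\,dz\le15/\rho_{lu}.
\]
Summing over $j\in Q_l$ and over $l$ gives
\begin{equation}\label{inactive}
\E\sum_l\sum_tx_{i_t}^2s_t^2\,\mathbf 1\{i_t\in U_l,\ j_t\in Q_l,\ j_t\text{ is not $(l,u)$-active at }t\}\le15\cdot2^{-u}d.
\end{equation}
Since $2^{u_0}\ge q^3$, we may apply \eqref{claim} with $R=1$ and $F_l=F_{lu_0}$. It covers the steps at which the column is not $(l,u_0)$-active.

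\medskip\textbf{Step 6: the remaining steps.} For $0\le u\le u_0$, let $\T_{lu}$ be the set of steps $t$ such that $j_t\in Q_l$ and $u$ is the least index for which $j_t$ is $(l,u)$-active at time $t$. The row $i_t$ is unrestricted in this definition. It remains to bound the sum over $l$ and $u$ of
\[
\Sigma_{lu}=\E\sum_{t\in\T_{lu},\,i_t\in U_l}x_{i_t}y_{j_t}s_t\ep_t .
\]
Put $v_{lu}=\E\sum_{t\in\T_{lu},\,i_t\in U_l}x_{i_t}^2s_t^2$. By \eqref{inactive} for $u\ge1$ and by \eqref{facts} for $u=0$,
\begin{equation}\label{vlu}
\sum_lv_{lu}\le30\cdot2^{-u}d.
\end{equation}

List the $n_{lu}$ columns that ever become $(l,u)$-active, in the order in which they do so. Let $W_{lu}$ consist of $F_{l,u-1}$, $F_{lu}$, and the ranks in this list of the members of $Q_l$, each with the sign of $y_j$. Then $y_{j_t}\mathbf 1\{t\in\T_{lu}\}$ is determined by $\F_{t-1}$ and $W_{lu}$.

The entropy of a variable is at most the mean of $-\log w$ for any weights $w$ on its values with total at most one. Give a set $F$ of rows the weight $e^{-1}n^{-|F|}$. Give a sequence of signed ranks with successive gaps $g_1,\dots,g_k$, starting from $0$, the weight $\frac12\prod_r(8g_r^2)^{-1}$. Both families have total weight at most one. Since $\log g\le u\log4+4^{-u}g$ and $\sum_rg_r\le n_{lu}$,
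\[
H(W_{lu})\le C\,\E\big(1+p|F_{lu}|+(u+1)|Q_l|+4^{-u}n_{lu}\big).
\]
Each row now belongs to at most $Cu_0$ of the sets $U_l$, so $\sum_l4^{-l}\E|F_{lu}|\le C2^uu_0/d$. By \eqref{active} and \eqref{facts}, $\sum_l4^{-l}\E n_{lu}\le3\cdot2^u$. Therefore
\begin{equation}\label{ent}
\sum_l4^{-l}H(W_{lu})\le C\big(u+1+2^upu_0/d\big).
\end{equation}

In $\Sigma_{lu}$, write $\ep_t=h_t+(\ep_t-h_t)$ with $h_t=\E(\ep_t\mid\F_{t-1},W_{lu})$. By Lemma~\ref{lem:info}, the part containing $h_t$ is at most $\{2\cdot4^{-l}v_{lu}H(W_{lu})\}^{1/2}$. By Cauchy--Schwarz, \eqref{vlu} and \eqref{ent}, these parts sum to at most
\[
C\sum_{u=0}^{u_0}\sqrt{2^{-u}(u+1)d+pu_0}\le C\sqrt d+C\sqrt{pu_0^3}\le C\sqrt d,
\]
where we used $u_0^3\le Cq$.

The other part is $\E\sum_{i\in U_l}x_iZ_i$, where for every row $i$ we set
\[
Z_i=\sum_{t\in\T_{lu},\,i_t=i}y_{j_t}s_t(\ep_t-h_t),\qquad\Gamma_i=\sum_{t\in\T_{lu},\,i_t=i}y_{j_t}^2s_t^2 .
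\]
The bound on column sums gives $\sum_i\Gamma_i\le4^{-l}|Q_l|d$. By H\"older's inequality and Lemma~\ref{lem:info},
\begin{align*}
\E\sum_{i\in U_l}|x_iZ_i|&\le\Big(\E\sum_{i\in U_l}x_i^2\Gamma_i\Big)^{1/4}\Big(\E\sum_{i\in U_l}|x_i|\Big)^{1/2}\Big(\E\sum_i\frac{Z_i^4}{\Gamma_i}\Big)^{1/4}\\
&\le C\,v_{lu}^{1/4}\Big(2^{-l}\,\E\sum_{i\in U_l}|x_i|\Big)^{1/2}\big(d\,4^{-l}\E|Q_l|\big)^{1/4}.
\end{align*}
We have $\sum_l2^{-l}\sum_{i\in U_l}|x_i|\le2$. H\"older's inequality in $l$, with \eqref{vlu} and \eqref{facts}, bounds the sum over $l$ by $C2^{-u/4}\sqrt d$. Summing over $u$ completes the proof. \qed

\subsection{Proofs of Theorem~\ref{th:low} and Corollary~\ref{cor}}

We use the standard binomial estimate that a sum of $N$ independent uniform signs is at least $\lambda\sqrt N$ with probability at least $ce^{-C\lambda^2}$, for $0\le\lambda\le\sqrt N/4$.

\textbf{The tournament.} Let $n$ be large. Let $k,m,L$ be positive integers with $k\le p$, $k^2m\ge p$ and $L\le\log_2(1+p)$. Put $\lambda=c_0\sqrt{p/L}$ for a small absolute constant $c_0$. Start with the zero matrix and $\lfloor n/k\rfloor$ disjoint clusters of $k$ nodes.

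In round $\ell=1,\dots,L$, arrange the surviving clusters in pairs, discarding one if their number is odd. They have size $k_\ell=2^{\ell-1}k$. Each entry between two paired clusters receives $m$ independent increments $\pm m^{-1/2}$, placed symmetrically. The union of a pair survives if its $k_\ell^2$ cross entries sum to at least $\lambda k_\ell$. This defines an entrywise martingale with $\sigma_*=1$ that satisfies \eqref{rowb} with $\sigma^2=(2^L-1)k$.

Given the past, pairs survive independently. If $c_0$ is small, each survives with probability at least $\pi=cn^{-1/(4L)}$. For large $n$ we have $\lfloor n/k\rfloor(\pi/8)^L\ge\sqrt n$. By Chernoff's inequality and induction, at least $\lfloor n/k\rfloor(\pi/8)^\ell$ clusters survive round $\ell$ for every $\ell\le L$, with probability at least $1-Le^{-c\sqrt n}$.

A final cluster has $2^Lk$ nodes and contains $2^{L-\ell}$ successful pairs from round $\ell$. Each round therefore adds at least $2\cdot2^{L-\ell}\lambda k_\ell=\lambda2^Lk$ to the sum of its entries. Testing against its indicator vector gives, with probability tending to one,
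\begin{equation}\label{tour}
\|S(T)\|\ge L\lambda=c_0\sqrt{pL}.
\end{equation}

\textbf{Theorem~\ref{th:low}.} Let $\sigma_*=1$. A single symmetric block of signs of size $\lfloor\sigma^2\rfloor$ has norm at least $\sigma/\sqrt2$. This suffices when $n$ is bounded or $\sigma\ge p$. Otherwise take the better of this example and the tournament with
\[
k=1,\qquad m=\lceil p\rceil,\qquad L=\lfloor\log_2(1+\min(\sigma^2,p))\rfloor .
\]
Here $2^L-1\le\sigma^2$ and $L\ge c\log(e\sigma)$, so \eqref{tour} gives the result.

\textbf{Corollary~\ref{cor}.} The upper bound is Theorem~\ref{th:up}(b) with $u=\log n$. For the converse, run the tournament with $k=\lceil\sqrt p\rceil$, $m=1$ and $L=\lfloor\frac13\log_2p\rfloor$. Regard each sign as the outcome of offering that pair with probability $1/2$. Then $A-P=S(T)/2$, and the row sums of $P$ are at most $2^{L-1}k\le p$. Apply \eqref{tour}. \qed

\subsection{Proof of Theorem~\ref{th:rid}}

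Write $\tilde Y_{s,e}^t=\sum_rw_rY(r)$, where $\sum_rw_r^2=1$, and define $\tilde\Theta_{s,e}^t$ in the same way. By Assumption~\ref{ass},
\[
\|\tilde Y_{s,e}^t-\tilde\Theta_{s,e}^t\|\le\sum_{k<T}\Big\|\sum_{r>k}w_r\Phi_k(r)\circ\xi(r-k)\Big\|.
\]
Replace $\xi(r)$ by zero whenever $P(r)$ has a row sum above $d$. This change is predictable and has no effect on $\mathcal D$. The $k$th inner sum is then an entrywise martingale with entry scale $\phi_k$, and it satisfies \eqref{rowv} with $\sigma=\phi_k\sqrt d$. Apply Theorem~\ref{th:up}(b) with $u=5\log T$, and take a union bound over $(s,t,e,k)$. With probability at least $1-T^{-1}-\PP(\mathcal D^c)$,
\[
\|\tilde Y_{s,e}^t-\tilde\Theta_{s,e}^t\|\le\mathfrak I\qquad\text{for all }s<t<e .
\]
On this event, every retained interval $(s,e]$ has $s<\eta_k<e$ for some $k$. In particular, $\hat K\le K$.

The range $[\Delta/8,\Delta/4]$ contains at least $\Delta/16$ integers. So a random interval has both $\eta_k-s$ and $e-\eta_k$ in this range with probability at least $\Delta^2/(128T^2)$. Outside an event of probability $(T/\Delta)\exp\{-M\Delta^2/(128T^2)\}$, such an interval is drawn for every $k$. It satisfies $\|\tilde\Theta_{s,e}^{\eta_k}\|\ge\kappa\sqrt\Delta/4$ and is therefore retained.

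These $K$ intervals are disjoint, so $\hat K=K$ and $r_k\le\eta_k+\Delta/4$. Any $k$ disjoint retained intervals have $k$ distinct change-points in their interiors, so $r_k>\eta_k$. The bounds for $l_k$ follow by symmetry. \qed

\section{Additional lemmas}

In this section, the signs $\ep_t$ and the filtration are those of a sign martingale.

\begin{lemma}\label{lem:info}
Let $W$ take finitely many values, possibly on an extension of the probability space, and let $h_t=\E(\ep_t\mid\F_{t-1},W)$. Then $\E\sum_th_t^2\le2H(W)$. Moreover, let $a_t$ be bounded and determined by $\F_{t-1}$ and $W$. Put $Z=\sum_ta_t(\ep_t-h_t)$ and $\Gamma=\sum_ta_t^2$. Then, with $0/0=0$,
\[
\E Z^4\le C\,\E\Gamma^2,\qquad\E(Z^4/\Gamma)\le C\,\E\Gamma .
\]
\end{lemma}

\begin{proof}
By Pinsker's inequality, $\E h_t^2/2$ is at most the conditional mutual information of $\ep_t$ and $W$ given $\F_{t-1}$. This is at most $H(W\mid\F_{t-1})-H(W\mid\F_t)$, and the sum over $t$ telescopes.

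The partial sums $Z_t$ form a martingale for the filtration enlarged by $W$, with $|Z_t-Z_{t-1}|\le2|a_t|$. Burkholder's inequality \cite{Bur} states that $\E Z^4\le C\E\{\sum_t(Z_t-Z_{t-1})^2\}^2$, which gives the first moment bound.

For the second, let $\Gamma_t$ denote the partial sums of $\Gamma$. The conditional mean of $Z_t^4$ is at most $Z_{t-1}^4+C(Z_{t-1}^2a_t^2+a_t^4)$. With $z=Z_{t-1}^2/\Gamma_t$, we also have
\[
Z_{t-1}^4/\Gamma_t-Z_{t-1}^4/\Gamma_{t-1}\le-z^2a_t^2 .
\]
So the conditional mean increment of $Z_t^4/\Gamma_t$ is at most $a_t^2(-z^2+Cz+C)$, which is at most a constant times $a_t^2$.
\end{proof}

\begin{lemma}\label{lem:col}
Let $a_t$ be bounded and predictable, let $Z_t=\sum_{r\le t}a_r\ep_r$ and $\Gamma_t=\sum_{r\le t}a_r^2$, and let $\beta\ge1$. There is a positive supermartingale $\mathcal E_t$, given by a fixed function of $\beta$ and the nonzero increments of $Z$ up to time $t$, which equals $1$ when there are none and satisfies
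\[
\log\mathcal E_t\ge-\frac C\beta\min(1,\Gamma_t^2),\qquad|Z_t|\le2\log(\beta\mathcal E_t)+\Gamma_t+C .
\]
\end{lemma}

\begin{proof}
Put step $r$ in class $0$ if $\Gamma_r>1/4$, and in class $u\ge1$ if $4^{-u-1}<\Gamma_r\le4^{-u}$. The class is predictable. Let $Z_t^u$ and $\Gamma_t^u$ be the sums restricted to class $u$, so that $\Gamma_t^u\le4^{-u}$ for $u\ge1$. Define
\[
\mathcal E_t^u=\cosh(2^uZ_t^u)\exp(-4^u\Gamma_t^u/2),\qquad
\mathcal E_t=1+\frac1\beta\sum_{u\ge0}16^{-u-1}(\mathcal E_t^u-1).
\]
These are supermartingales. Since $\mathcal E_t^u=1$ unless $\Gamma_t>4^{-u-1}$, we have $\mathcal E_t\ge1-\beta^{-1}\min(1/15,2\Gamma_t^2)$. This gives positivity and the first inequality. Next, $\beta\mathcal E_t\ge16^{-u-1}\mathcal E_t^u$, so
\[
2^u|Z_t^u|\le\log(\beta\mathcal E_t)+\log(2\cdot16^{u+1})+4^u\Gamma_t^u/2 .
\]
Multiply by $2^{-u}$ and sum over $u\ge0$.
\end{proof}

\begin{lemma}\label{lem:poly}
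Let $16\le D\le n$, $p=\log n$, $q=\log D$ and $m_0>0$. Let $G_t$ be an increasing predictable graph on $n$ rows, with $G_0$ empty and degrees at most $D^2$. For each configuration $\gamma$, as defined in Step 3 of the proof of Proposition~\ref{prop}, let $\Pi_t(\gamma)$ be a positive supermartingale starting at $1$. Suppose that $\Pi_t(\gamma)=1$ whenever $m(\gamma)\le m_0$, and that $\Pi_t(\gamma)$ is the product of $\Pi_t$ over the $G_t$-components of $\gamma$. Then there is $\zeta\ge0$ with $\E\zeta\le C$ such that
\[
\log\Pi_N(\gamma)\le9q|\gamma|+8p\,m(\gamma)/m_0+\zeta\qquad\text{for all }\gamma .
\]
\end{lemma}

\begin{proof}
Divide step $t$ into moves. First insert the new edges of $G_t$ one at a time, keeping the values $\Pi_{t-1}$. Then replace $\Pi_{t-1}$ by $\Pi_t$. At any stage, with the current degrees and the current $\Pi$, define
\[
w(\gamma)=\Pi(\gamma)\,D^{-8|\gamma|}\,n^{-8m(\gamma)/m_0}\prod_{i\in\gamma}(1+D^{-2})^{-\deg(i)} .
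\]
This weight is multiplicative over components of the current graph. Call a connected configuration \emph{light} if its mass is at most $m_0$, and \emph{heavy} otherwise. Let $\mathcal W$ be the total weight of the heavy ones. Stop when $\mathcal W$ first exceeds $1/(2D^2)$.

At most $(eD^2)^k$ connected sets of size $k$ contain a given row, and there are at most $4D$ labels. Hence, summing over connected configurations through a given row,
\begin{equation}\label{count}
\sum_\gamma D^{-8|\gamma|}\le\sum_{k\ge1}(4eD^{-5})^k\le\frac1{2D^2}.
\end{equation}
This bounds the total weight of the light configurations through that row. So before stopping, all connected configurations through a given row have total weight at most $D^{-2}$.

Suppose that the edge $\{i,i'\}$ is inserted. Each newly connected configuration is the union of two previously connected, disjoint and nonadjacent configurations, one containing $i$ and the other $i'$. Consider a heavy $\gamma$ that contains exactly one of $i,i'$. The new unions having $\gamma$ as one of their two parts have total weight at most $w(\gamma)D^{-2}/(1+D^{-2})$. This is exactly the weight that $\gamma$ loses through the increase in degree. The unions of two light configurations have $\Pi=1$, so by \eqref{count} the heavy ones among them have total weight at most $n^{-8}$. Thus an insertion increases $\mathcal W$ by at most $n^{-8}$.

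Replacing $\Pi_{t-1}$ by $\Pi_t$ does not increase $\mathcal W$ in conditional mean, since $G_t$ is predictable. Initially $\mathcal W\le n^{-7}$, and there are at most $n^2$ insertions. By optional stopping and Markov's inequality, we stop with probability at most
\[
2D^2(n^{-7}+n^{-6})\le n^{-2}.
\]

If we never stop, every heavy configuration has final weight at most $1$. Its degree factor is at least $e^{-|\gamma|}$, so it satisfies the required inequality with $\zeta=0$. Light configurations satisfy it trivially, and multiplicativity extends it to all $\gamma$.

If we stop, put $\zeta=\log(1+\sum_\gamma\Pi_N(\gamma))$. There are at most $(5D)^n$ configurations. Jensen's inequality on the stopping event gives
\[
\E\zeta\le n^{-2}\log\big(1+n^2(5D)^n\big)\le C.\qedhere
\]
\end{proof}

\end{document}
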